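\documentclass[10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\U}{\mathrm U}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\dv}{\mathrm d}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\eig}{\mathrm{eig}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}

\begin{document}

\title[The rate of convergence to stable invariant ensembles]{A short proof of the rate of convergence to stable invariant Hermitian random matrix ensembles}
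\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kieburg and Zhang approximate a non-degenerate, unitarily invariant, stable $N\times N$ Hermitian random matrix by a normalised sum of $m$ independent Haar conjugates of diagonal stable matrices. Their main theorem states that the densities converge uniformly at the rate $1/m$, and that this rate is optimal for each stability exponent. We give a short, self-contained proof. It rests on Jensen's inequality and on an elementary bound for the probability that a randomly conjugated matrix has a small diagonal. The statement needs one correction: boundedness of the densities and the error bound are asserted there for all $m\ge1$, and we show that they hold exactly when $m\ge N+2$. We obtain optimality for every non-degenerate symmetric spectral measure.
\end{abstract}

\maketitle

\section{Introduction}

Random matrices with heavy tails have mostly been studied for independent entries, see e.g.~\cite{CB94,BAG08}. Another natural class consists of the ensembles that are invariant under unitary conjugation~\cite{KM21}. Those among them that are stable under addition were classified, at fixed matrix size, by Kieburg and Zhang~\cite{KZ21}. The present work concerns the approximation of these ensembles by matrices that are easier to sample.

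\subsection{Motivation}

A multivariate stable law can be approximated by discretising its spectral measure~\cite{BNR93,DN02}, or by adding many independent vectors from its domain of attraction. Davydov and Nagaev~\cite{DN02} gave rates of convergence for the second method. In~\cite{KZ23}, Kieburg and Zhang adapted it to invariant ensembles, taking as summands diagonal stable matrices conjugated by Haar unitaries. Their main result~\cite[Theorem~3]{KZ23} has three parts: regularity of the densities, a uniform error bound of order $1/m$ for $m$ summands, and optimality of this order.

We know of no proof other than the one in~\cite{KZ23}. It splits the Fourier inversion integral at a radius depending on $m$, expands a logarithm in the bulk, and estimates two tail integrals. For optimality it constructs a family of test functions from a permanent and the derivative principle for invariant ensembles.

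We replace these steps by one estimate, namely~\eqref{eq:dom}: for large $m$, the difference of the characteristic functions, multiplied by $m$, has an integrable majorant independent of $m$. Integrating it gives the upper bound, and dominated convergence gives the exact leading term.

Sec.~\ref{s:results} contains the statements and Sec.~\ref{s:notations} the notation. The three parts of the theorem are proven in Secs.~\ref{s:reg}, \ref{s:upper} and~\ref{s:lower}. Sec.~\ref{s:sharp}, which these proofs do not use, shows that our range of $m$ cannot be enlarged. We close with some remarks in Sec.~\ref{s:concl}.

\subsection{Preliminaries and results}\label{s:results}

Let $\Herm(N)$ be the Euclidean space of $N\times N$ Hermitian matrices with the norm $\|S\|=(\tr S^2)^{1/2}$, and let $\Herm_0(N)$ be its traceless subspace. For $\alpha\in(0,2]$ put
\begin{equation}\label{eq:nu}
\nu_\alpha(u):=\begin{cases}
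|u|^\alpha\left(1-i\sgn(u)\tan\frac{\pi\alpha}{2}\right),&\alpha\ne1,\\[2pt]
|u|+\frac{2i}{\pi}u\log|u|,&\alpha=1,
\end{cases}
\end{equation}
with $\nu_\alpha(0)=0$. Given a Borel probability measure $h$ on the unit sphere, called the spectral measure, the stable law $S(\alpha,h,0)$ has the characteristic function $S\mapsto\exp(-\int h(\dv R)\,\nu_\alpha(\tr RS))$. We work in the setting of~\cite{KZ23}.

\begin{remark}[Notations and assumptions]\label{rem:setting}\
\begin{enumerate}
\item We fix $N\ge2$ and $\alpha\in(0,2]$. The space $W$ is $\Herm(N)$ or $\Herm_0(N)$, and $V$ is the space of diagonal matrices in $W$.
\item $H$ is a Borel probability measure on the unit sphere of $W$, invariant under conjugation by $\U(N)$. We call it \emph{non-degenerate} if its support spans $W$, and \emph{symmetric} if it is invariant under $R\mapsto-R$.
\item $H_\eig$ is the permutation invariant law of the eigenvalues under $H$, viewed as a measure on the unit sphere of $V$. Thus $H$ is the law of $U^\dagger rU$, where $r$ has law $H_\eig$ and $U$ is an independent Haar unitary. We put $t_0:=\frac1N\int H_\eig(\dv r)\tr r$.
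\item $Y\in W$ has law $S(\alpha,H,0)$. The matrices $X_j\in V$ have law $S(\alpha,H_\eig,0)$, the $U_j\in\U(N)$ are Haar distributed, and all $X_j$ and $U_j$ are independent.
\end{enumerate}
\end{remark}

\begin{theorem}[Rate of convergence]\label{thm}
In the setting of Remark~\ref{rem:setting}, let
\begin{equation}\label{eq:Ym}
Y_m:=\frac1{m^{1/\alpha}}\sum_{j=1}^mU_jX_jU_j^\dagger-\frac{2t_0\log m}{\pi}I_N\ind_{\alpha=1}.
\end{equation}
\begin{enumerate}
\item If $H$ is degenerate, then neither $Y$ nor any $Y_m$ has a density on $W$. If $H$ is non-degenerate, then $Y$ and all $Y_m$ have densities $p_\infty$ and $p_m$ on $W$, and $p_\infty$ and all $p_m$ with $m\ge N+2$ are bounded and continuous. In particular, for each $m\ge N+2$, the matrix $Y_m$ has a bounded continuous density if and only if $Y$ has one.
\item If $H$ is non-degenerate, there is a constant $C=C(N,\alpha,H)$ such that
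\begin{equation}\label{eq:rate}
\sup_{X\in W}|p_m(X)-p_\infty(X)|\le\frac Cm\qquad\text{for all }m\ge N+2.
\end{equation}
\item If $H$ is non-degenerate and symmetric, for instance uniform on the sphere, then $m\sup_{W}|p_m-p_\infty|$ converges to a positive limit as $m\to\infty$. Hence, for every $\alpha\in(0,2]$, the rate $1/m$ is optimal in the class of all non-degenerate spectral measures.
\end{enumerate}
\end{theorem}

Non-degeneracy is no additional hypothesis, since $W$ is chosen in~\cite{KZ23} as the space on which $Y$ has a density. The condition $m\ge N+2$, however, is a correction: parts (1) and (2) are stated in~\cite{KZ23} for all $m\ge1$, and in that form they are false. For $\alpha=2$ and $W=\Herm_0(2)\cong\R^3$, for example, $Y_1$ is a centred normal variable of variance $2$ times an independent uniform unit vector. Therefore
\begin{equation}
p_1(X)=\frac{e^{-\|X\|^2/4}}{4\pi^{3/2}\|X\|^2}
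\end{equation}
is unbounded, although $p_\infty$ is Gaussian. In fact, Theorem~\ref{thm} covers every $m$ for which the original assertions are true.

\begin{proposition}[Sharpness of the threshold]\label{prop}
In the setting of Remark~\ref{rem:setting}, let $H$ be non-degenerate and $1\le m\le N+1$. Then $p_m$ is not essentially bounded, so the supremum in~\eqref{eq:rate} is infinite.
\end{proposition}

\begin{remark}[Relation to earlier work]\
\begin{enumerate}
\item Lemma~\ref{lem:cf} is from~\cite{KZ23}, and we include its short proof. The observation that the variance $v$ in~\eqref{eq:limit} governs the leading term, so that optimality reduces to $v\not\equiv0$, is also theirs.
\item Fourier inversion with dominated convergence is the classical route to local limit theorems~\cite[Sec.~XV.5]{Feller}. The comparison of $m$-th powers in~\eqref{eq:telescope} is the usual argument for product formulas; see~\cite{Campbell} for a randomised one.
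\item The tail estimate in~\cite[Sec.~3.2]{KZ23} treats $\int_W\exp(-\re w_\alpha(S)/m)\,\dv S$ as finite, with $w_\alpha$ as in~\eqref{eq:w}. This integral diverges, because $w_\alpha(S)$ does not depend on the off-diagonal entries of $S$. Decay in those directions comes only from the average over $\U(N)$, and Lemma~\ref{lem:small} supplies it.
\end{enumerate}
\end{remark}

\subsection{Some notations}\label{s:notations}

The letters $c,C$ denote positive constants that may change from line to line and never depend on $S$. In Sec.~\ref{s:upper} they do not depend on $m$ either. We write $\la\,\cdot\,\ra$ for the average over a Haar distributed $U\in\U(N)$, and set
\begin{equation}\label{eq:w}
w_\alpha(A):=\int H_\eig(\dv r)\,\nu_\alpha(\tr rA),\qquad Z:=w_\alpha(USU^\dagger),\qquad g_m(S):=\la e^{-\re Z/m}\ra.
\end{equation}
By~\eqref{eq:nu}, $Z$ is a continuous function of $(U,S)$ with
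\begin{equation}\label{eq:Z}
\re Z\ge0,\qquad |Z|\le C(1+\|S\|)^2.
\end{equation}
The characteristic functions of $Y_m$ and $Y$ are denoted by $\hat p_m(S):=\E e^{i\tr SY_m}$ and $\hat p_\infty(S):=\E e^{i\tr SY}$, whether or not densities exist.

\begin{lemma}\label{lem:cf}
We have $\hat p_m(S)=\la e^{-Z/m}\ra^m$ and $\hat p_\infty(S)=e^{-\la Z\ra}$.
\end{lemma}

\begin{proof}
The second formula follows from Remark~\ref{rem:setting}(3). Permutation invariance gives $\int H_\eig(\dv r)\,r=t_0I_N$, so by~\eqref{eq:nu}
\begin{equation}\label{eq:scaling}
w_\alpha(\lambda A)=\lambda^\alpha w_\alpha(A)+\frac{2it_0}{\pi}\lambda\log\lambda\,\tr A\,\ind_{\alpha=1}\qquad(\lambda>0).
\end{equation}
Each summand $m^{-1/\alpha}U_jX_jU_j^\dagger$ has the characteristic function $\la\exp(-w_\alpha(m^{-1/\alpha}USU^\dagger))\ra$. Apply~\eqref{eq:scaling} and take the $m$-th power. The phase that appears for $\alpha=1$ is cancelled by the shift in~\eqref{eq:Ym}.
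\end{proof}

\section{Regularity of the densities}\label{s:reg}

For a Hermitian matrix $A$ let $M(A):=\max_j|A_{jj}|$. We first show that $M(USU^\dagger)$ is rarely small compared with $\|S\|$. The law of the diagonal of $USU^\dagger$ is Heckman's measure (see~\cite{Heckman} and~\cite[Sec.~4.2]{FZ}), but we need no formula for it. We use only that a single diagonal entry is a projection of a uniform point of a simplex, which is the fact behind Okounkov's observation in~\cite[\S8]{OV}.

\begin{lemma}\label{lem:small}
For each $n\ge2$ there is a constant $K_n$ such that, for all non-zero $S\in\Herm(n)$, all $t>0$ and Haar distributed $U\in\U(n)$,
\begin{equation}
\Prob\big(M(USU^\dagger)\le t\big)\le K_n\,(t/\|S\|)^{n-1}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $S=\diag(s)$, and we put $A=USU^\dagger$. Then $A_{nn}=s\cdot\xi$ with $\xi_j=|U_{nj}|^2$. A row of $U$ is a normalised complex Gaussian vector, so $\xi$ is uniform on the simplex $\{\xi_j\ge0,\ \sum\xi_j=1\}$. Hence $\xi$ has the law of $y/\sum y_j$, where $y$ is uniform on the solid simplex $\{y_j\ge0,\ \sum y_j\le1\}$. The latter has volume $1/n!$ and lies in the unit ball, while $\{|s\cdot y|\le t\}$ is a slab of width $2t/\|S\|$. Therefore
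\begin{equation}\label{eq:one}
\Prob(|A_{nn}|\le t)\le\Prob(|s\cdot y|\le t)\le 2^nn!\,t/\|S\|.
\end{equation}
This settles $n=2$, and we continue by induction.

For $n\ge3$, every entry of $A$ lies in one of the $n$ principal submatrices of size $n-1$, so one of these has norm at least $\|S\|/\sqrt n$. Let $B$ be the upper left one. By permutation invariance,
\[
\Prob(M(A)\le t)\le n\,\Prob\big(|A_{nn}|\le t,\ \|B\|\ge\|S\|/\sqrt n,\ M(B)\le t\big).
\]
Replace $U$ by $\diag(U',1)U$, with an independent Haar distributed $U'\in\U(n-1)$. This preserves the law of $U$ and the values of $A_{nn}$ and $\|B\|$, and it turns $B$ into $U'BU'^\dagger$. Averaging first over $U'$ and using the induction hypothesis, we get
\[
\Prob(M(A)\le t)\le nK_{n-1}\big(\sqrt n\,t/\|S\|\big)^{n-2}\,\Prob(|A_{nn}|\le t).
\]
Now~\eqref{eq:one} completes the step.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $H$ be non-degenerate. Then there is a $c_0>0$ with
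\begin{equation}\label{eq:coercive}
\re w_\alpha(A)\ge c_0M(A)^\alpha\qquad(A\in W),
\end{equation}
and for each integer $k\ge1$ there are $c_k,C_k>0$ with
\begin{equation}\label{eq:decay}
g_k(S)\le C_k\,e^{-c_k|\tr S|^\alpha}(1+\|S\|)^{-(N-1)}\qquad(S\in W).
\end{equation}
\end{lemma}

\begin{proof}
The support of $H_\eig$ contains a matrix with two different diagonal entries. Swapping these entries and subtracting, we see by permutation invariance that its span contains all permutations of $\diag(1,-1,0,\dots,0)$. If $W=\Herm(N)$, the support also contains a matrix of non-zero trace. So it spans $V$ in both cases. The continuous function $\re w_\alpha(A)=\int H_\eig(\dv r)|\tr rA|^\alpha$ is therefore positive on the compact set $\{A\in V:M(A)=1\}$. It is homogeneous of degree $\alpha$ and depends only on the diagonal of $A$, which gives~\eqref{eq:coercive}.

Put $M=M(USU^\dagger)$ and $\beta=c_0/(2k)$. Since $M\ge|\tr S|/N$,
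\[
e^{-\re Z/k}\le e^{-2\beta M^\alpha}\le e^{-\beta|\tr S|^\alpha/N^\alpha}\sum_{l=1}^\infty e^{-\beta(l-1)^\alpha}\ind_{M\le l}.
\]
Moreover $\Prob(M\le l)\le Cl^{N-1}(1+\|S\|)^{-(N-1)}$, by Lemma~\ref{lem:small} if $\|S\|\ge1$ and trivially otherwise. Averaging over $U$ and summing over $l$ yields~\eqref{eq:decay}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm} statement (1)]
If $H$ is degenerate, choose a non-zero $S\in W$ orthogonal to its support. Then $Z$ vanishes on the line $\R S$, so $\hat p_m=\hat p_\infty=1$ there. Thus $Y_m$ and $Y$ lie almost surely in the hyperplane orthogonal to $S$.

Let $H$ be non-degenerate. Lemma~\ref{lem:cf} and Jensen's inequality give $|\hat p_m|\le g_m^m$ and $|\hat p_\infty|\le g_m^m$. For $m\ge N+2$ we have
\[
m(N-1)>N^2-1=\dim\Herm_0(N).
\]
Hence $g_m^m$ is integrable on $W$ by~\eqref{eq:decay}, the exponential factor taking care of the trace direction if there is one. By Fourier inversion, $p_m$ and $p_\infty$ exist and are bounded and continuous.

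It remains to see that a density exists for smaller $m$. By~\eqref{eq:coercive}, $e^{-w_\alpha}$ is integrable on $V$, so $X_1$ has a continuous density $f$ on $V$. Weyl's integration formula says that $(x,U)\mapsto UxU^\dagger$ maps the measure $\prod_{i<j}(x_{ii}-x_{jj})^2\,\dv x\,\dv U$ on $V\times\U(N)$ to a multiple of the Lebesgue measure on $W$. The product is positive almost everywhere, so $Y_1$ has a density, and then so does every $Y_m$.
\end{proof}

\section{Upper bound for the rate}\label{s:upper}

\begin{proof}[Proof of Theorem~\ref{thm} statement (2)]
Put $a=\la e^{-Z/m}\ra$ and $b=e^{-\la Z\ra/m}$. For $\re z\ge0$ we have $|e^{-z}-1+z|\le|z|^2/2$, so both $a$ and $b$ lie within $\la|Z|^2\ra/(2m^2)$ of $1-\la Z\ra/m$. Also $|a|\le g_m$, and $|b|\le g_m$ by Jensen's inequality. Hence
\begin{equation}\label{eq:telescope}
|\hat p_m-\hat p_\infty|=|a^m-b^m|\le m\,|a-b|\,g_m^{m-1}\le\frac{\la|Z|^2\ra}{m}\,g_m^{m-1}.
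\end{equation}

Fix $k=N^2+6$ and let $m\ge k$. Jensen's inequality for the concave function $x^{k/m}$ gives $g_m\le g_k^{k/m}$. Using $g_k\le1$, then~\eqref{eq:decay} and $N-1\ge1$, we find
\[
g_m^{m-1}\le g_k^{k-k/m}\le g_k^{k-1}\le C(1+\|S\|)^{-N^2-5}.
\]
Together with~\eqref{eq:Z} and~\eqref{eq:telescope}, this gives
\begin{equation}\label{eq:dom}
m\,|\hat p_m(S)-\hat p_\infty(S)|\le C(1+\|S\|)^{-N^2-1}\qquad(S\in W,\ m\ge k).
\end{equation}
The right hand side is integrable because $\dim W\le N^2$. Fourier inversion now proves~\eqref{eq:rate} for $m\ge k$. The finitely many $m$ with $N+2\le m<k$ are covered by statement (1), after enlarging $C$.
\end{proof}

\section{Optimality of the rate}\label{s:lower}

\begin{proof}[Proof of Theorem~\ref{thm} statement (3)]
For fixed $S$ the random variable $Z$ is bounded. With $v(S):=\la Z^2\ra-\la Z\ra^2$ we therefore have, as $m\to\infty$,
\begin{equation}\label{eq:limit}
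\frac{\hat p_m(S)}{\hat p_\infty(S)}=\la e^{-(Z-\la Z\ra)/m}\ra^m=\left(1+\frac{v(S)}{2m^2}+O(m^{-3})\right)^m=1+\frac{v(S)}{2m}+O(m^{-2}).
\end{equation}
So $m(\hat p_m-\hat p_\infty)\to v\hat p_\infty/2$ pointwise, and by~\eqref{eq:dom} also in $L^1(W)$. Consequently $m(p_m-p_\infty)$ converges uniformly to the inverse Fourier transform $q$ of $v\hat p_\infty/2$, and
\begin{equation}\label{eq:exact}
\lim_{m\to\infty}m\sup_W|p_m-p_\infty|=\sup_W|q|.
\end{equation}
The Fourier transform is injective, $v$ is continuous and $\hat p_\infty$ has no zeros. Thus the limit is positive unless $v\equiv0$.

If $H$ is symmetric, then $Z$ is real, because the imaginary part of $\nu_\alpha$ is odd. Take $S=\diag(1,-1,0,\dots,0)$. At $U=I_N$ we have $Z>0$ by~\eqref{eq:coercive}. If $U$ rotates the first two coordinates by $\pi/4$, then $USU^\dagger$ has zero diagonal and $Z=0$. So $Z$ is a non-constant continuous real function on $\U(N)$, and its variance $v(S)$ is positive.
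\end{proof}

\section{Sums of at most $N+1$ matrices}\label{s:sharp}

Theorem~\ref{thm} is now proven. To show that the excluded values of $m$ must be excluded, we bound the law of a shifted summand from below by a measure with a non-negative Fourier transform.

\begin{proof}[Proof of Proposition~\ref{prop}]
The density $f$ of $X_1$ is continuous and permutation invariant. Choose $x\in V$ with $f(x)>0$. The $N$ cyclic permutations of $x$ add up to $(\tr x)I_N$, so the convolution power $f^{*N}$ is positive at this matrix. By~\eqref{eq:scaling}, $f^{*N}$ is the density of $N^{1/\alpha}X_1$ shifted by a multiple of $I_N$. Hence $f(\tau I_N)>0$ for some $\tau I_N\in V$.

Let $\psi(x)=\varepsilon\ind_{\|x\|\le\varepsilon}$ on $V$ and $\phi=\psi*\psi$. For small $\varepsilon>0$ we have $\phi(x)\le f(\tau I_N+x)$ on $V$. Moreover $\hat\phi=\hat\psi^2\ge0$, and $\hat\phi\ge c$ on a ball about $0$ of some radius $\delta\le N^{-1/2}$. Let $\rho$ be the image of $\phi(x)\,\dv x\,\dv U$ under $(x,U)\mapsto UxU^\dagger$. Then $\rho$ is dominated by the law of $Y_1-\tau I_N$, and
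\[
\hat\rho(S)=\la\hat\phi\big(P(USU^\dagger)\big)\ra\ge0,
\]
where $P:W\to V$ takes the diagonal part.

Suppose that $p_m$ is essentially bounded. Then $\rho^{*m}$ has a bounded density. A finite measure with a bounded density and a non-negative Fourier transform has an integrable Fourier transform: integrate the latter against $e^{-\eta\|S\|^2}$, use Parseval's identity, and let $\eta\downarrow0$. So $\hat\rho^m\in L^1(W)$.

For $R\ge1$ consider the conjugation invariant set $B_R=\{S\in W:R\le\|S\|\le2R,\ |\tr S|\le1\}$. Its volume is at most $CR^{N^2-1}$, and it contains all $S\in W$ with $\|PS\|\le\delta$ and $R\le\|S-PS\|\le3R/2$. Hence
\[
\int_{B_R}\hat\rho(S)\,\dv S=\int_{B_R}\hat\phi(PS)\,\dv S\ge cR^{N^2-N},
\]
and H\"older's inequality gives
\[
\int_{B_R}\hat\rho(S)^m\,\dv S\ge cR^{m(N^2-N)-(m-1)(N^2-1)}=cR^{(N-1)(N+1-m)},
\]
with $c$ independent of $R$. For $m\le N+1$ this does not tend to zero as $R\to\infty$, which contradicts $\hat\rho^m\in L^1(W)$.
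\end{proof}

\section{Concluding remarks}\label{s:concl}

The majorant~\eqref{eq:dom} needs only the decay $g_k(S)\le C_k(1+\|S\|)^{-1}$, for which the one-entry bound~\eqref{eq:one} suffices. The induction in Lemma~\ref{lem:small} serves only to reach the exact threshold $N+2$. Without it, the same proof gives the theorem with the threshold $N^2+1$.

The identity~\eqref{eq:exact} holds for every non-degenerate $H$, symmetric or not. Kieburg and Zhang expect the rate $1/m$ to be optimal for each such measure individually~\cite[Sec.~5]{KZ23}, which goes beyond their theorem. Statement (3) confirms this for symmetric measures. For the others it is equivalent to $v\not\equiv0$. There $Z$ can be complex, and we leave the question open.

\end{document}
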